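# Listing the facets of disjunctive constraints with network flow representation and small integer capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** A disjunctive constraint with network flow representation may have very few facets or exponentially many. We ask whether they can be listed in time polynomial in their number. We prove that they can if the capacities are integers written in unary. For the packing version of the constraint, the algorithm applies to any integer polymatroids given by their inequalities. For the version with an equation, we require each alternative to be laminar or a truncated polymatroid. New facets are located by exact counting, using the logarithm of a generating function determined by the facets found earlier. Under the same assumptions, one can test in polynomial time whether a given linear system describes the convex hull. This test is coNP-hard for binary capacities, already with two alternatives. It is also coNP-hard for unary capacities if the trees of the network are replaced by an acyclic graph.

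**Keywords** Disjunctive programming · Embedding formulations · Facet enumeration · Polymatroids

## 1 Introduction

The convex hull of a union of polytopes has a compact description in an extended space (Balas, 1985). Embedding formulations (Vielma, 2018) dispense with the additional continuous variables, but the number of inequalities is then hard to predict.

Let $E=[\![n]\!]$ and $x(X)=\sum_{j\in X}x_j$. For $i\in[\![m]\!]$, consider the alternative

$$P_i=\Big\{x\in\mathbb R^n_{\ge0}\ \Big|\ x(L)\le b^i_L\ \ \forall L\in\mathcal L_i,\quad x_j=0\ \ \forall j\notin\textstyle\bigcup\mathcal L_i\Big\},\tag{1}$$

where $\mathcal L_i$ is a family of nonempty subsets of $E$ and the $b^i_L$ are positive integers. We assume that every $j\in E$ is covered by some family. Put $r_i(X)=\max\{x(X)\mid x\in P_i\}$, $\alpha_i=r_i(E)$, and $P_i^==\{x\in P_i\mid x(E)=\alpha_i\}$. With $\epsilon_i$ denoting the $i$th unit vector, the *Cayley embeddings* of the two disjunctions are

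$$P^{\rm emb}_\le=\operatorname{conv}\Big(\bigcup_{i=1}^m P_i\times\epsilon_i\Big),\qquad P^{\rm emb}_==\operatorname{conv}\Big(\bigcup_{i=1}^m P^=_i\times\epsilon_i\Big).$$

Their points are written $(x,\lambda)$, and $P^{\rm emb}_\star$ stands for either polytope.

Kis and Horváth (2022) studied embeddings described by the cuts of a network that consists of $m$ trees joined at their leaves. Dobrovoczki and Kis (2024) showed that this is the case of laminar families $\mathcal L_i$. They characterized the facet inducing cuts and found a violated one in polynomial time.

Separation needs a point to cut off, and it does not tell whether the cuts collected so far describe the polytope. This leaves a question: *can all the facets be listed, and the list recognized as complete, in time polynomial in their number?* Checking the vertices of the current relaxation does not work, since there may be exponentially many of them even when there are few facets.

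We answer the question for a class wider than the laminar one. Recall that $P_i$ is a *polymatroid* if $r_i$ is submodular, which is true whenever $\mathcal L_i$ is laminar. We call a polymatroid $P_i$ *truncated* if $r_i=\min\{\alpha_i,h\}$ for some monotone submodular $h$ with $h(\emptyset)=0$ and $h(E)>\alpha_i$. In other words, $P_i$ arises from a polymatroid by adding a non-redundant bound on $x(E)$. Let $\ell$ be the encoding length of the systems (1), and let $W=\max_i\alpha_i$.

**Theorem 1** *Suppose that every $P_i$ is a polymatroid given by a system (1). There is a deterministic algorithm which, for any $k$, lists $k$ distinct facets of $P^{\rm emb}_\le$, or all of them if there are fewer, in time $k^3\operatorname{poly}(\ell,W)$. The same holds for $P^{\rm emb}_=$ if, in addition, every $P_i$ is laminar or truncated.*

The theorem covers both polytopes of Dobrovoczki and Kis (2024), with any number of alternatives of any depth. For matroids we have $W\le n$, so the bound is polynomial in $k$ and $\ell$. The algorithm also lists the facets of the corresponding Minkowski sums. We show that the dependence on $W$ cannot be made polylogarithmic unless P = NP.

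For general polytopes given by inequalities, Tiwary (2008) proved that the facets of a sum or of a union of two of them cannot be listed in output-polynomial time unless P = NP. Efficient algorithms are known in general position (Fukuda et al., 2001) and in fixed dimension (see Qu and Lee, 2026a, Sect. 3). Our polytopes need not satisfy either assumption. When the alternatives are coordinate simplices, the facets are the core-determining sets of econometrics, for which Ponomarev (2022) gave an algorithm based on graph connectivity. We are not aware of an earlier output-polynomial algorithm for laminar alternatives, even for $m=2$.

Our counting step adapts an idea of Patel and Regts (2017), who build on Csikvári and Frenkel (2016): the logarithm of a multiplicative generating function is supported on connected objects. A related recursion, over all cyclic flats of a matroid, appears in Eberhardt (2014). The main new point is to arrange the search so that the connected objects are known facets, while the objects being counted include the missing ones.

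Section 2 collects the background. In Sect. 3 we generate all facets from a subfamily. Section 4 contains the algorithms and the proof of Theorem 1, and Sect. 5 the hardness results.

## 2 Background and preliminary results

A *polymatroid function* is a monotone submodular function $g$ with $g(\emptyset)=0$. Its polymatroid is $P(g)$, and its base polytope is $B(g)$. The *contraction* of $X$ is $(g/X)(Y)=g(X\cup Y)-g(X)$. An element $j$ is a *loop* if $g(\{j\})=0$. A set $X$ is a *flat* if $g(X+j)>g(X)$ for all $j\notin X$.

A *separation* of $X$ is a partition into nonempty sets $X_1,X_2$ with $g(X)=g(X_1)+g(X_2)$. A nonempty set without a separation is *$g$-connected*. The maximal $g$-connected subsets of $X$ are its *$g$-components*.

We use the following classical facts (Edmonds, 1970; Schrijver, 2003, Chap. 44; Fujishige, 2005, Sect. 3.3).

- **(F1)** A separation of $X$ satisfies $g(Z)=g(Z\cap X_1)+g(Z\cap X_2)$ for all $Z\subseteq X$. The components $C$ of $X$ partition $X$, and $g(Z)=\sum_C g(Z\cap C)$ for $Z\subseteq X$. They can be computed in polynomial time from an oracle for $g$.
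- **(F2)** If $g$ has no loops, the facets of $P(g)$ are given by $x_j\ge0$ and by $x(X)\le g(X)$ for the connected flats $X$.
- **(F3)** The dimension of $B(g)$ is $n$ minus the number of components of $E$. If $E$ is connected, the facets of $B(g)$ correspond bijectively to the sets $\emptyset\ne X\ne E$ such that $X$ is $g$-connected and $E\setminus X$ is $(g/X)$-connected.
- **(F4)** $P(g)+P(g')=P(g+g')$ and $B(g)+B(g')=B(g+g')$.

By (F1), the union of two intersecting connected sets is connected. The proofs of Propositions 1–4 are given in Appendix A.

**Proposition 1**

1. *If $C$ is $g$-connected, $C\subseteq D$, $g(C)=g(D)$, and $D$ contains no loop, then $D$ is $g$-connected.*
2. *For a sum of polymatroid functions, the components of $X$ are those of the hypergraph formed by the subsets of $X$ that are connected for some summand.*

From now on the $P_i$ are polymatroids, and $f=\sum_i r_i$. The values of each $r_i$ are available by linear programming. The function $f$ has no loops.

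**Definition 1** (Factor) A *factor* $\rho$ consists of an index $i$ and an $r_i$-component $L_\rho$ of $\bigcup\mathcal L_i$. We put $g_\rho(X)=r_i(X\cap L_\rho)$ and $O_\rho=E\setminus L_\rho$. The *closure* of $X$ is $\operatorname{cl}_\rho(X)=\{j\in L_\rho\mid g_\rho(X+j)=g_\rho(X)\}$. A *$\rho$-flat* is a set $A\subseteq L_\rho$ with $\operatorname{cl}_\rho(A)=A$. It is *proper* if $A\ne L_\rho$, and *connected* if it is $g_\rho$-connected.

We have $f=\sum_\rho g_\rho$. In a reduced network, the factors are the subtrees hanging from the source. The empty set is a $\rho$-flat. By Proposition 1, the closure of a $g_\rho$-connected subset of $L_\rho$ is a connected $\rho$-flat.

**Proposition 2** *If $\rho$ is a factor of $P_i$, then every connected $\rho$-flat belongs to $\mathcal L_i$, and $g_\rho$ is integer valued.*

For $P^{\rm emb}_=$ we assume that $E$ is $f$-connected. This is no restriction. Otherwise $B(f)$ is the product of the base polytopes of the components, every factor lies in one component, and we list the facets for each component separately.

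**Definition 2** (Admissible set, facet set) A set $H\subseteq E$ is *admissible* for $P^{\rm emb}_\le$ if it is a flat of $f$. It is admissible for $P^{\rm emb}_=$ if $E\setminus H$ is $(f/H)$-connected, so that in particular $H\ne E$. A *facet set* is an admissible $f$-connected set.

**Proposition 3** *The inequality*

$$x(X)\le\sum_{i=1}^m r_i(X)\lambda_i\tag{2}$$

*defines a facet of $P^{\rm emb}_\star$ if and only if $X$ is a facet set. Distinct facet sets give distinct facets. The remaining facets are the bounds $x_j\ge0$ in the case of $P^{\rm emb}_\le$, and some of the bounds $\lambda_i\ge0$, which can be identified in polynomial time.*

For laminar families, this expresses Theorems 5 and 6 of Dobrovoczki and Kis (2024) in terms of rank functions. The additional hypothesis for $P^{\rm emb}_=$ enters only through the next statement.

**Proposition 4** *Let $\rho$ be a factor of a laminar or truncated $P_i$, and let $A$ be a proper $\rho$-flat. Then $L_\rho\setminus A$ is $(g_\rho/A)$-connected.*

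Throughout Sects. 3 and 4, the hypotheses of Theorem 1 are in force for the polytope under consideration.

## 3 Generating the facet sets

The following step is the polymatroid form of the passage to connected components in the separation algorithms of Dobrovoczki and Kis (2024).

**Proposition 5** *Every $f$-component $X$ of an admissible set $H$ is a facet set.*

*Proof* Consider $P^{\rm emb}_\le$. If $j\notin H$, then $f(X+j)>f(X)$ by submodularity. If $j\in H\setminus X$, then $f(X+j)=f(X)+f(\{j\})>f(X)$. Hence $X$ is a flat.

Now consider $P^{\rm emb}_=$, and suppose that $(S_1,S_2)$ is a separation of $E\setminus X$ for $f/X$. By (F1), $f/H$ is additive across $S_1\setminus H$ and $S_2\setminus H$. Since $E\setminus H$ is $(f/H)$-connected, we may assume $S_2\subseteq H\setminus X$. As $X$ is a component of $H$,

$$f(E)=f(X\cup S_1)+f(X\cup S_2)-f(X)=f(E\setminus S_2)+f(S_2).$$

This contradicts the connectedness of $E$. □

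If $A$ is a proper $\rho$-flat, then $A\cup O_\rho$ is admissible. For $P^{\rm emb}_\le$, this holds because every element outside it increases $g_\rho$. For $P^{\rm emb}_=$, it follows from Propositions 1 and 4.

**Definition 3** (Primary set) A *primary set* of $\rho$ is an $f$-component of $A\cup O_\rho$ for some proper $\rho$-flat $A$. The family of the primary sets of all factors is denoted by $\mathcal K$.

By Proposition 5, every primary set is a facet set.

**Theorem 2** *Let $X$ be a facet set with $|E\setminus X|\ge2$. There are facet sets $X_1,\dots,X_p=X$ and primary sets $K_1,\dots,K_p$ such that $X_1=K_1$ and, for $s\ge2$, the set $X_s$ is an $f$-component of $X_{s-1}\cap K_s$.*

*Proof* Let $Y=E\setminus X$ and $Y_\rho=L_\rho\setminus\operatorname{cl}_\rho(X)$. No element of $Y$ is a loop of $f/X$. For $P^{\rm emb}_\le$ this is the definition of a flat. For $P^{\rm emb}_=$ it holds because $Y$ is $(f/X)$-connected and has at least two elements. Hence the union of the $Y_\rho$ is $Y$.

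Number the nonempty ones as $Y_1,\dots,Y_p$, with factors $\rho_1,\dots,\rho_p$. For $P^{\rm emb}_=$, choose the order so that each set after the first meets an earlier one. This is possible by Proposition 1, since $Y$ is $(f/X)$-connected and $g_\rho/X$ has only loops outside $Y_\rho$.

We claim that $H_s=E\setminus(Y_1\cup\dots\cup Y_s)$ is admissible. For $P^{\rm emb}_\le$, it is an intersection of flats. For $P^{\rm emb}_=$, let $a\le s$. From $X\subseteq H_s\subseteq E\setminus Y_a$ we get $\operatorname{cl}_{\rho_a}(H_s)=\operatorname{cl}_{\rho_a}(X)$. By Proposition 4, $Y_a$ is connected for $g_{\rho_a}/H_s$, and hence for $f/H_s$. By the choice of the order, $Y_1\cup\dots\cup Y_s$ is $(f/H_s)$-connected, as claimed.

Let $X_s$ and $K_s$ be the $f$-components containing $X$ of $H_s$ and $E\setminus Y_s$, respectively. Then $K_s$ is primary, $X_s$ is a facet set by Proposition 5, $X_1=K_1$, and $X_p=X$. Finally, $X_s\subseteq X_{s-1}\cap K_s\subseteq H_s$ for $s\ge2$. Thus $X_s$ is also a component of $X_{s-1}\cap K_s$. □

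## 4 Enumeration algorithms

By Theorem 2, the main task is to list the primary sets. We fix a factor $\rho$ and write $L$, $O$ and $g$ for $L_\rho$, $O_\rho$ and $g_\rho$. We introduce the constraints of the other factors one at a time, and keep track of the $\rho$-flats that become connected.

### 4.1 Links and blocks

List all pairs consisting of a factor $\sigma\ne\rho$ and a connected $\sigma$-flat $F$ as $(\sigma_1,F_1),\dots,(\sigma_T,F_T)$, in nondecreasing order of $|F|$. By Proposition 2, they can be read from the input, and $T\le\ell$.

**Definition 4** (Link) A *link of level $0$* is a $g$-connected set. A *link of level $t\ge1$* is a $g_{\sigma_t}$-connected subset of $F_t$ whose $\sigma_t$-closure is $F_t$. The *$t$-components* of $X$ are the components of the hypergraph on $X$ formed by the links of level at most $t$ contained in $X$.

By Proposition 1, the $T$-components are the $f$-components. Moreover, if $X$ contains a link of level $t\ge1$, then $X\cap F_t$ is such a link and contains all the others. So the $t$-components can be computed in polynomial time. The next fact is immediate from the definition.

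**Observation 1** *Let $X'\subseteq X$. Every $t$-component of $X'$ lies in a $t$-component $C$ of $X$. Those lying in $C$ are exactly the $t$-components of $X'\cap C$.*

**Definition 5** (Block) The *$t$-blocks* of a $\rho$-flat $A$ are the nonempty sets $C\cap L$, where $C$ is a $t$-component of $A\cup O$. Let $\mathcal B_t$ be the family of $\rho$-flats with exactly one $t$-block. For $B\in\mathcal B_t$, let $C_t(B)$ be the $t$-component of $B\cup O$ that contains $B$.

The family $\mathcal B_0$ consists of the connected $\rho$-flats, so it is known from the input. We have $L\in\mathcal B_0\subseteq\mathcal B_1\subseteq\dots\subseteq\mathcal B_T$.

**Proposition 6** *Let $A$ be a $\rho$-flat with $t$-blocks $A_1,\dots,A_p$.*

1. *A set $B\subseteq A$ is a $\rho$-flat if and only if every $B\cap A_s$ is a $\rho$-flat.*
2. *In that case $g(B)=\sum_s g(B\cap A_s)$, and the $t$-blocks of $B$ are those of the sets $B\cap A_s$.*
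3. *Each $A_s$ belongs to $\mathcal B_t$, and $C_t(A_s)$ is a $t$-component of $A\cup O$.*

*Proof* Each block is a union of $g$-components of $A$. Thus $g(Z)=\sum_s g(Z\cap A_s)$ for all $Z\subseteq A$. An element of $L\setminus A$ increases the value of every subset of $A$, by submodularity. An element of $A_s$ increases the value of every subset of $A\setminus A_s$. It increases $g(B)$ exactly when it increases $g(B\cap A_s)$. This proves 1) and the formula in 2).

Let $C$ be the $t$-component of $A\cup O$ containing $A_s$. The sets $B\cup O$ and $(B\cap A_s)\cup O$ have the same intersection with $C$. Observation 1 gives the rest of 2), and the case $B=A$ gives 3). □

It follows that the primary sets of $\rho$ are the $f$-components of $O$ and the sets $C_T(B)$ for $B\in\mathcal B_T\setminus\{L\}$. Since $C_T(B)\cap L=B$, *distinct members of $\mathcal B_T\setminus\{L\}$ give distinct facets*. This will bound the sizes of all the intermediate families.

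Now fix $t<T$, write $(\sigma,F)=(\sigma_{t+1},F_{t+1})$, and define

$$\Delta(X)=\sum_{C}g_\sigma(C\cap F),$$

where $C$ ranges over the $t$-components of $X$.

**Proposition 7** *If $\Delta(X)\le g_\sigma(F)$, then the $(t+1)$-components of $X$ are its $t$-components. Otherwise they arise by merging all the $t$-components that meet $F$.*

*Proof* Suppose that a link of level $t+1$ in $X$ meets two $t$-components. Then $X\cap F$ is $g_\sigma$-connected and has value $g_\sigma(F)$. The $t$-components split it into at least two parts, so $\Delta(X)>g_\sigma(F)$. This proves the first statement.

Suppose next that $\Delta(X)>g_\sigma(F)$. Some $g_\sigma$-component $D$ of $X\cap F$ meets two $t$-components, for otherwise (F1) would give $\Delta(X)=g_\sigma(X\cap F)\le g_\sigma(F)$. Hence $D$ is not a link of level at most $t$. Its closure is a connected $\sigma$-flat contained in $F$. All such flats other than $F$ occur earlier in the list, so the closure is $F$. Therefore $X\cap F$ is a link of level $t+1$, and it contains every link of this level in $X$. □

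Call $B\in\mathcal B_t$ *active* if $C_t(B)$ meets $F$, and put $\delta(B)=\Delta(B\cup O)-\Delta(O)$. Note that $|\delta(B)|\le nW$.

Let $A$ be a $\rho$-flat with $t$-blocks $A_1,\dots,A_p$. In passing from $O$ to $A\cup O$, the $t$-components of $O$ lying in $C_t(A_s)$ are replaced by $C_t(A_s)$, separately for each $s$. The other components do not change. Hence

$$\Delta(A\cup O)-\Delta(O)=\sum_{s=1}^p\delta(A_s).\tag{3}$$

Combining (3) with Proposition 7, we obtain the rule for updating $\mathcal B_t$.

**Corollary 1** *Let $\mathcal N_t$ consist of the nonempty $\rho$-flats whose $t$-blocks $A_1,\dots,A_p$ are all active and satisfy*

$$\sum_{s=1}^p\delta(A_s)>g_\sigma(F)-\Delta(O).\tag{4}$$

*Then $\mathcal B_{t+1}=\mathcal B_t\cup\mathcal N_t$.*

### 4.2 Counting flats from their blocks

Finding a member of $\mathcal N_t$ is a packing problem: known blocks must be chosen so that they remain separate, form a flat, and satisfy (4). We solve it by counting.

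For each $B\in\mathcal B_t$, let $u(B)$ be zero or a monomial $y^\mu z^\nu$, with integers $|\mu|,|\nu|\le nW$. For a $\rho$-flat $A$ with $t$-blocks $A_1,\dots,A_p$, define

$$w(A)=q^{g(A)}\prod_{s=1}^p u(A_s),\qquad Z(A)=\sum_{B\subseteq A}w(B),$$

where the sum is over $\rho$-flats and $w(\emptyset)=1$. We work with formal power series in $q$ whose coefficients are Laurent polynomials in $y,z$ over $\mathbb Q$. The constant term of $Z(A)$ is $1$, so $\log Z(A)$ is defined. Consider Algorithm 1.

**Algorithm 1** Compute the generating function of the $\rho$-flats

**Input:** $\mathcal B_t$ and the weights $u$
**Output:** $Z(L)$

```
for K ∈ B_t, in nondecreasing order of size, do
    S    ← sum of c(K') over all K' ∈ B_t with K' ⊊ K
    Z(K) ← w(K) + (exp(S) mod q^g(K))
    c(K) ← (log Z(K) − S) mod q^(W+1)
end for
return Z(L)
```

**Proposition 8** *Algorithm 1 computes $Z(L)$ in time $|\mathcal B_t|^2\operatorname{poly}(\ell,W)$.*

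*Proof* For every $\rho$-flat $K$, define

$$c(K)=\sum_{p\ge1}\frac{(-1)^{p-1}}{p}\sum_{(B_1,\dots,B_p)}w(B_1)\cdots w(B_p),\tag{5}$$

where the inner sum is over tuples of nonempty $\rho$-flats with $\operatorname{cl}_\rho(B_1\cup\dots\cup B_p)=K$. Expanding the logarithm gives

$$\log Z(A)=\sum_{K\subseteq A}c(K)\tag{6}$$

for every $\rho$-flat $A$. Since $\sum_s g(B_s)\ge g(K)$ in (5), the series $c(K)$ is divisible by $q^{g(K)}$.

We show by induction on $|K|$ that $c(K)=0$ unless $K\in\mathcal B_t$. This is clear for $K=\emptyset$. Let $K$ have $t$-blocks $K_1,\dots,K_p$ with $p\ge2$. By induction, a $\rho$-flat $K'\subsetneq K$ with $c(K')\ne0$ has a single $t$-block, so it lies in one $K_s$. Thus (6) gives

$$\log Z(K)=c(K)+\sum_{s=1}^p\log Z(K_s).$$

On the other hand, $Z(K)=\prod_s Z(K_s)$ by Proposition 6. Hence $c(K)=0$.

Now let $K\in\mathcal B_t$, and let $S$ be as in the algorithm. By (6) and the divisibility of $c(K)$,

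$$Z(K)=\exp(S+c(K))\equiv\exp(S)\pmod{q^{g(K)}}.$$

Every $\rho$-flat properly contained in $K$ has a smaller value of $g$. So the only term of $Z(K)$ of degree at least $g(K)$ in $q$ is $w(K)$. This justifies both assignments. Working modulo $q^{W+1}$ suffices because $g(K)\le W$. Finally, $L\in\mathcal B_t$, so $Z(L)$ is computed.

It remains to bound the sizes. Modulo $q^{W+1}$, only tuples with $p\le W$ contribute to (5), and there are fewer than $2^{nW+1}$ of them altogether. Therefore the coefficients of $c(K)$, $S$ and $\log Z(K)$ have absolute value below $2^{nW+1}$, and their denominators divide $W!$. The exponents of $y$ and $z$ are at most $n^2W^2$ in absolute value. Thus all these series have polynomial size. Each truncated exponential or logarithm needs only powers up to the $W$th, and there are $O(|\mathcal B_t|^2)$ further additions. □

**Proposition 9** *Given $\mathcal B_t$ and $k$, one can list $k$ members of $\mathcal N_t$, or all of them if there are fewer, in time $k|\mathcal B_t|^2\operatorname{poly}(\ell,W)$.*

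*Proof* For disjoint sets $I,R\subseteq L$, put

$$u(B)=\begin{cases}y^{\delta(B)}z^{|B\cap I|}&\text{if $B$ is active and }B\cap R=\emptyset,\\0&\text{otherwise.}\end{cases}$$

Add up the coefficients of $y^\mu z^{|I|}q^\eta$ in $Z(L)$ over all $\mu>g_\sigma(F)-\Delta(O)$ and $\eta\ge1$. The result is the number of sets $A\in\mathcal N_t$ with $I\subseteq A$ and $A\cap R=\emptyset$.

Assign the elements of $L$ to $I$ or $R$ one by one, by depth-first search, and enter a branch only if its count is positive. Every visited node leads to a member of $\mathcal N_t$. Hence $O(nk)$ calls of Algorithm 1 suffice. □

### 4.3 Listing all facets

The complete procedure is Algorithm 2. To *report* a set means to output its inequality (2), unless this has been done before. The algorithm is stopped as soon as $k$ facets have been output.

**Algorithm 2** List the facets of $P^{\rm emb}_\star$

**Input:** the systems (1)
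**Output:** the facet-defining inequalities of $P^{\rm emb}_\star$

```
output the facet-defining bounds of Proposition 3
report those of the sets E and E − j (j ∈ E) that are facet sets
for each factor ρ do
    report the f-components of O
    B_0 ← the connected ρ-flats
    report C_T(B) for every B ∈ B_0 \ {L}
    for t = 0, ..., T − 1 do
        list N_t by Proposition 9, reporting C_T(B) whenever some B ≠ L is found
        B_(t+1) ← B_t ∪ N_t
    end for
end for
while some pair X, K of reported sets has not been processed do
    report every f-component of X ∩ K that is a facet set
end while
```

*Proof of Theorem 1* Every reported set is a facet set, either because it is primary or because it has been tested. The test takes polynomial time by (F1).

Suppose that the algorithm is not stopped. By Corollary 1, the **for** loop computes $\mathcal B_T$ for each factor, and so it reports every primary set. By Theorem 2, the **while** loop then reports every facet set that omits at least two elements. The other facet sets are handled in the second line. By Proposition 3, the list is complete.

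For a fixed factor, distinct members of $\mathcal B_T\setminus\{L\}$ give distinct facets, and each is reported when it is found. Hence, as long as fewer than $k$ facets have been output, we have $|\mathcal B_t|\le k$. As $\mathcal N_t\subseteq\mathcal B_T$, at most $k+1$ members of any $\mathcal N_t$ are generated. By Proposition 9, one value of $t$ costs $k^3\operatorname{poly}(\ell,W)$. There are at most $mn$ factors and at most $\ell$ values of $t$ for each. The **while** loop processes at most $k^2$ pairs. □

**Corollary 2** *Under the hypotheses of Theorem 1, one can decide whether a given rational linear system in $(x,\lambda)$ describes $P^{\rm emb}_\star$, in time polynomial in its encoding length, $\ell$ and $W$.*

*Proof* Let the system have $k$ inequalities and solution set $Q$. Test $P^{\rm emb}_\star\subseteq Q$ by optimizing over each alternative. Then ask Algorithm 2 for $k+1$ facets. If it finds that many, then $Q\ne P^{\rm emb}_\star$.

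Otherwise we know all the facets. The affine hull is given by $\sum_i\lambda_i=1$ and, for $P^{\rm emb}_=$, by equality in (2) for the $f$-components of $E$. So $Q\subseteq P^{\rm emb}_\star$ can be tested by linear programming. □

## 5 Hardness results

We first show that the dependence on $W$ is needed. Blair (1990) proved a related hardness result for general disjunctions with a common constraint matrix. The instances below have only upper bounds and one sum constraint.

**Theorem 3** *Let $m=2$, let both families consist of $E$ and the singletons, and let the right-hand sides be written in binary. For either polytope $P^{\rm emb}_\star$, it is coNP-hard to decide whether a given linear system describes it. Unless P = NP, its facets cannot be listed in time polynomial in $\ell$ and their number.*

*Proof* Take an instance of PARTITION, consisting of positive integers $a_j$ with $a(E)=2\tau$. We may assume $a_j<\tau$ for all $j$. Give both alternatives the bounds $x_j\le2a_j$, and let $\alpha_1=2\tau-1$ and $\alpha_2=2\tau+1$. Then $r_i(X)=\min\{2a(X),\alpha_i\}$. Both alternatives are truncated, and $E$ is connected.

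Let $X\ne E$ have at least two elements. There are three cases.

- If $a(X)<\tau$, then $f$ is additive on $X$, so $X$ is not connected.
- If $a(X)>\tau$, then $f(X)=f(E)$. Thus $X$ is not a flat, and it is admissible for $P^{\rm emb}_=$ only if $X=E-j$ for some $j$. In that case (2) is equivalent to $x_j\ge0$ on $P^{\rm emb}_=$.
- If $a(X)=\tau$, then every partition of $X$ into two nonempty sets has total $r_1$-value $2\tau>r_1(X)$, so $X$ is connected. Also, $X$ is a proper flat of the single factor of $P_2$, so it is admissible. Hence $X$ is a facet set of both polytopes.

In the last case, $X$ and its complement both have at least two elements. By Proposition 3, the system

$$0\le x_j\le2a_j\quad\forall j\in E,\qquad x(E)\le\alpha_1\lambda_1+\alpha_2\lambda_2,\qquad\lambda\ge0,\qquad\lambda_1+\lambda_2=1$$

describes $P^{\rm emb}_\le$ if and only if no set satisfies $a(X)=\tau$. The same is true of $P^{\rm emb}_=$ when the constraint on $x(E)$ is an equation.

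Given an output-polynomial listing algorithm, run it for the time allowed for $2n+3$ facets. If it does not finish, a partition exists. If it finishes, compare its output with the system as in Corollary 2. □

Next we show that the trees cannot be replaced by arbitrary acyclic networks, even for one alternative. The argument is a variant of Stockmeyer's reduction for the girth of transversal matroids (see McCormick, 1983). Blum et al. (1981) proved a similar result for concentrators.

**Theorem 4** *Consider an acyclic network with unary integer capacities, a source, and a set $E$ of terminals. Let $P$ be the set of vectors that can be delivered from the source to the terminals. It is coNP-hard to decide whether $P=\{x\in[0,1]^E\mid x(E)\le\kappa\}$ for a given integer $\kappa$.*

*Proof* Let $(V,E)$ be a simple graph, let $d\ge4$, and put $\kappa=\binom d2$. Join the source to a hub by an arc of capacity $\kappa$. Join the hub to every $v\in V$ by a unit arc, and to a spare node by an arc of capacity $\kappa-d-1$. For each edge $e$, create a node with unit arcs entering from the two ends of $e$ and from the spare node, and with a unit arc leading to terminal $e$.

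Clearly $P$ is contained in the stated polytope, whose vertices are the incidence vectors of the sets of at most $\kappa$ edges. By Hall's theorem, all these vectors belong to $P$ if and only if

$$|X|-|V(X)|\le\kappa-d-1$$

for every nonempty set $X$ of at most $\kappa$ edges. Here $V(X)$ is the set of their ends.

The condition holds if $|V(X)|>d$. If $|V(X)|<d$, the left side is at most $\binom{d-1}2-(d-1)=\kappa-2(d-1)$, so it holds again. If $|V(X)|=d$, it fails exactly when $X$ is the edge set of a clique. Thus the two polytopes are equal if and only if the graph has no clique on $d$ vertices. □

## 6 Final remarks

For network flow representable disjunctions with small integer capacities, an irredundant description of the convex hull can be computed in time polynomial in the input and in the size of that description. Theorems 3 and 4 show that neither the restriction on the capacities nor the restriction on the network can simply be dropped.

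The result is theoretical. We have not optimized the polynomial factor or implemented the algorithm. The algorithm also stores the facets it has found, and we do not know whether polynomial space suffices.

For $P^{\rm emb}_=$, the case of polymatroids that are neither laminar nor truncated remains open. There Proposition 4 may fail, and the sets used in the counting need not correspond to facets.

## Appendix A Proofs of the statements in Sect. 2

*Proof of Proposition 1* For 1), let $(D_1,D_2)$ be a separation of $D$. By (F1), we may assume $C\subseteq D_1$. Then $g(D)\ge g(C)+g(D_2)>g(C)$, a contradiction.

For 2), all summands are subadditive, so a partition is a separation for the sum exactly when it is one for every summand. Hence each hyperedge is connected for the sum, and so is each component of the hypergraph. Conversely, such a component is a union of components of every summand. By (F1), it is separated from the rest of $X$. □

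*Proof of Proposition 2* Restrict $P_i$ to the coordinates in $\bigcup\mathcal L_i$, where it is full-dimensional. A connected $\rho$-flat $F$ is a connected flat of $r_i$ on this set, so it defines a facet by (F2). Therefore $F\in\mathcal L_i$ and $g_\rho(F)=b^i_F$. For $X\subseteq L_\rho$ we have $g_\rho(X)=\sum_C g_\rho(\operatorname{cl}_\rho(C))$, summed over the $g_\rho$-components $C$ of $X$. This is an integer. □

*Proof of Proposition 3* We use the Cayley trick (Huber et al., 2000; see also Qu and Lee, 2026b, Proposition 3.1). Let $Q_i$ denote $P_i$ or $P_i^=$, as appropriate. If $G_i$ is a nonempty face of $Q_i$ for each $i$, then

$$\dim\operatorname{conv}\Big(\bigcup_i G_i\times\epsilon_i\Big)=m-1+\dim\sum_i G_i.\tag{A1}$$

A facet that misses some $Q_i\times\epsilon_i$ lies in the face $\lambda_i=0$, and so equals it. By (A1), this face is a facet exactly when $m\ge2$ and omitting $Q_i$ does not lower the dimension of $\sum_i Q_i$. These dimensions are given by the number of non-loops for polymatroids, and by (F3) for base polytopes.

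Any other facet is defined by an inequality $cx\le\sum_i\lambda_i\max\{cx'\mid x'\in Q_i\}$. It is the embedding of the faces $G_i$ that maximize $c$, and $\sum_iG_i$ is the face of $\sum_iQ_i$ that maximizes $c$. By (A1), these facets correspond bijectively to the facets of $\sum_iQ_i$. This sum is $P(f)$ or $B(f)$ by (F4). The statement now follows from (F2) and (F3), since the maximum of $x(X)$ over $Q_i$ is $r_i(X)$. □

*Proof of Proposition 4* Write $g=g_\rho$ and $L=L_\rho$. Suppose first that there is a submodular function $h$ such that

$$h(L)>g(L),\qquad h(X)=g(X)\ \text{ whenever }X\subseteq L\text{ and }g(X)<g(L).\tag{A2}$$

Let $(Y_1,Y_2)$ be a separation of $L\setminus A$ for $g/A$. Since $A$ is a flat, both values $(g/A)(Y_s)$ are positive. Their sum is $g(L)-g(A)$, so $g(A\cup Y_s)<g(L)$ for $s=1,2$. Then

$$h(L)\le h(A\cup Y_1)+h(A\cup Y_2)-h(A)=g(L),$$

a contradiction. It remains to find $h$.

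If $P_i$ is truncated, the function $h$ in the definition satisfies (A2) with $g=r_i$ and $L=\bigcup\mathcal L_i$. The argument above with $A=\emptyset$ shows that this set is connected. Hence it is the only factor of $P_i$, and we are done.

Let $\mathcal L_i$ be laminar. We may assume $|L|\ge2$. By Proposition 2, the maximal proper connected $\rho$-flats are pairwise disjoint. Together with the singletons that they do not cover, they partition $L$ into sets $M_1,\dots,M_p$ with $p\ge2$. Put $h(X)=\sum_s g(X\cap M_s)$. Then $h(L)>g(L)$, because $L$ is connected. If $g(X)<g(L)$, the closure of each $g$-component of $X$ is a proper connected $\rho$-flat, and so it lies in one $M_s$. By (F1), $h(X)=g(X)$. Thus (A2) holds. □
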